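# Local Minima Are Spectral: A Unified View from Whitening to Mini-Batch Barlow-Twins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-supervised learning (SSL) objectives are often justified by showing that their global minimizers span the top eigenspace of the positive-pair operator. Dai, Li and Schuurmans (2026) prove this for the weighted Barlow-Twins loss, with symmetric pairs, exact whitening and population statistics. We show that the phenomenon is much more general. For any smooth loss of the cross-correlation matrix and any groupwise whitening, every second-order stationary point spans a leading eigenspace, provided that the loss rewards alignment within each group. With several groups, we also require a positive semidefinite operator whose rank exceeds twice the width. The theorem has an approximate version that needs no eigengap, and a version for asymmetric pairs with two encoders. It also applies to finite batches. For Gaussian views and linear encoders, every local minimizer of the biased mini-batch Barlow-Twins loss spans an exact leading eigenspace, at every batch size of at least two. For general distributions, we give an unbiased variant with the same property. Finally, we prove a sharp lower bound on the rank of second-order stationary points.

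## 1 Introduction

Many SSL methods learn a representation from the second moments of two views of the data. Examples are Barlow-Twins (Zbontar et al., 2021), VICReg (Bardes et al., 2022) and the spectral contrastive loss (HaoChen et al., 2021). They differ in their penalties and in how they normalize features: by whitening, by whitening in groups (Huang et al., 2018; Hua et al., 2021), by batch normalization, or not at all.

Dai et al. (2026) argue that these methods share one target, the spectral decomposition of the pointwise mutual information. Their theorem (Appendix A.1 there) concerns

$$L_\lambda(C)=\sum_{i=1}^d(1-C_{ii})^2+\lambda\sum_{i\ne j}C_{ij}^2,\qquad C=\mathbb E[\xi(x)\xi(x')^\top].\tag{1}$$

For symmetric pairs, every $\lambda\ge0$ and the constraint $\mathbb E[\xi\xi^\top]=I$, the global minimum is attained in the top-$d$ eigenspace. Given an eigengap, it is attained only there. The proof uses the quadratic form of (1), full whitening and global optimality. Other guarantees are also tied to particular objectives (Balestriero and LeCun, 2022; Chapman et al., 2024; Arbel et al., 2026). This leaves two questions:

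- *Which property of an objective forces its local solutions to be spectral?*
- *Does this property survive when the objective is computed on small batches?*

**Contribution.** We answer the first question with a sign condition on the gradient of the loss. The condition does not depend on the shape of the loss, so it can also be checked after a mini-batch has distorted that shape.

- In Section 2, we show that second-order stationary points satisfying the condition span leading eigenspaces (Theorem 1). We extend this to approximate stationary points (Theorem 3) and asymmetric pairs (Theorem 4).
- In Section 3, we verify the condition for (1), for all weights, widths and group structures. The one-group case contains the theorem of Dai et al. We also introduce an unbiased Barlow-Twins objective.
- In Section 4.1, we obtain exact recovery from the biased mini-batch loss on Gaussian views. For a large enough weight, batches of three pairs recover the whole top-$d$ eigenspace (Theorem 6).
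- In Section 4.2, we bound dimensional collapse sharply (Theorem 5) and deduce a downstream guarantee.

**Table 1.** Comparison with the theorem of Dai et al. (2026).

| | Dai et al. | This paper |
|---|---|---|
| Loss | $L_\lambda$ | any $C^2$ loss satisfying (A) |
| Normalization | whitening | any groups; any penalty on within-group covariances |
| Solutions | global minimizers | exact or approximate second-order stationary points |
| Pairs | symmetric | symmetric, or asymmetric with two encoders |
| Statistics | population | also batches of size $B\ge2$ (Sections 3.2 and 4.1) |

## 2 Spectral Structure of Local Solutions

### 2.1 Group Normalization and Stationarity

Let $(x,x')$ be an exchangeable pair with marginal $\mathbb P$. Features are taken from a closed subspace $\mathcal H$ of real $L_2(\mathbb P)$, such as all functions, all centered functions, or the linear functions of a fixed backbone. Define the self-adjoint contraction $T$ on $\mathcal H$ by
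$$\langle f,Tg\rangle=\mathbb E[f(x)g(x')].$$
We assume that $T$ is compact and write $\gamma_1\ge\gamma_2\ge\cdots$ for its top eigenvalues, defined by the min–max principle.

We identify a representation $\xi\in\mathcal H^d$ with the map $\Xi:v\mapsto v^\top\xi$, and set
$$G=\Xi^*\Xi,\qquad C=\Xi^*T\Xi,\qquad V=\operatorname{range}\Xi,\qquad r=\dim V.$$
We call $V$ **leading** if it is $T$-invariant and each eigenvalue of $T$ on $V$ is at least $\langle u,Tu\rangle$ for all unit $u\perp V$. In other words, $V$ is a top-$r$ eigenspace.

Partition the $d$ coordinates into groups. Let $\operatorname{bd}(M)$ keep the corresponding diagonal blocks of $M$ and set the other entries to zero. Let $\operatorname{sym}M=(M+M^\top)/2$. For a $C^2$ loss $\ell$ on symmetric matrices, we consider

$$\min_\Xi\ \ell(C)\quad\text{subject to}\quad\operatorname{bd}(G)=I.\tag{2}$$

One group gives whitening. Singleton groups give the population form of batch normalization.

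The feasible set is a product of Stiefel manifolds. Its tangent vectors $\Delta$ satisfy $\operatorname{bd}(\operatorname{sym}\Xi^*\Delta)=0$. Put
$$\Gamma=-\nabla\ell(C),\qquad\Lambda=\operatorname{bd}(\operatorname{sym}C\Gamma),\qquad R=T\Xi\Gamma-\Xi\Lambda.$$
The Riemannian gradient is $-2R$. With $\dot C=\Xi^*T\Delta+\Delta^*T\Xi$, the Riemannian Hessian is

$$Q(\Delta)=\nabla^2\ell(C)[\dot C,\dot C]+2\langle\Lambda,\Delta^*\Delta\rangle-2\langle\Gamma,\Delta^*T\Delta\rangle.\tag{3}$$

A point is **second-order stationary** if $R=0$ and $Q\ge0$ on tangent vectors. Every local minimizer has this property.

### 2.2 From Stationarity to Spectral Representation

Take $\Delta=uv^\top$ with $u\perp V+TV$. This direction is tangent and has $\dot C=0$, so the curvature of the loss drops out of (3). Every second-order stationary point therefore satisfies

$$T\Xi\Gamma=\Xi\Lambda,\qquad\Lambda\succeq\langle u,Tu\rangle\,\Gamma\quad\text{for all unit }u\perp V+TV.\tag{4}$$

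Since $\Lambda$ is block diagonal, the diagonal blocks of $\Gamma$ suffice to bound it from below. This suggests two conditions.

- **(A) Alignment.** Every $v$ supported in one group satisfies $v^\top\Gamma v\ge0$, with equality only if $T\Xi v=\Xi v$.
- **(R) Rank.** $T\succeq0$ and $\gamma_{2d+1}>0$.

Condition (A) holds whenever $\operatorname{bd}(\Gamma)\succ0$. Its equality clause allows perfectly invariant features. Positivity of $T$ holds whenever the views are conditionally i.i.d. given a latent variable, as in the core-set model of Dai et al.

Our main result is Theorem 1 in Appendix A.1:

> *Suppose there is one group, or (R) holds. Then every second-order stationary point of (2) that satisfies (A) spans a leading eigenspace.*

The loss need not be convex, separable or rotation invariant. No eigengap is required, and $\Xi$ may be rank deficient.

**Remark (Approximate Solutions):** Suppose stationarity holds only up to $\varepsilon$. Theorem 3 gives a threshold $t$ such that an eigenfunction with eigenvalue $\gamma>t$ has squared distance $O(\sqrt\varepsilon/(\gamma-t))$ from $V$. An eigenfunction with $\gamma<t$ has correlation $O(\varepsilon/(t-\gamma))$ with the features. The constants are polynomial and involve no eigengap.

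**Remark (Role of Alignment):** Condition (A) cannot be omitted, even for convex losses and global minimizers. Take $d=2$, eigenvalues $0.99>0.1>\gamma_3\ge\gamma_4\ge\gamma_5>0$ on a five-dimensional $\mathcal H$, and
$$\ell(C)=\sum_i(1-C_{ii})^4+2\sum_{i\ne j}C_{ij}^4.$$
Under whitening, let $p\pm h\ge0$ be the eigenvalues of $I-C$. As the basis rotates, the loss takes the values
$$2p^4+12p^2h^2z+2h^4z^2+4h^4(1-z)^2,\qquad z\in[0,1].$$
This is nondecreasing in $z$, so its minimum is $2p^4+4h^4$. On the top-2 eigenspace, $(p,h)=(0.455,0.445)$ and the minimum exceeds $0.24$. Mixing the first eigenfunction with the third reaches $(p,h)=(0.5,0.4)$, with loss $0.2274$. Hence no minimizer is leading.

Under batch normalization, the same loss has $\Gamma_{ii}=4(1-C_{ii})^3>0$, and all its local minimizers are leading.

### 2.3 Asymmetric Spectral Representation

For an arbitrary pair $(x,y)$, take feature spaces $\mathcal H,\mathcal H'$ and define $T:\mathcal H'\to\mathcal H$ by $\langle f,Tg\rangle=\mathbb E[f(x)g(y)]$. Two encoders $\Xi,\Xi'$, each whitened in the same groups, give $C=\Xi^*T\Xi'$.

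Here the sign condition weakens to invertibility of $\operatorname{bd}(\Gamma)$. If $T$ is compact and has rank above $4d$, Theorem 4 shows that every such second-order stationary point spans a top canonical correlation subspace in each view.

## 3 Normalized Spectral Representation Learning

### 3.1 Local Solutions of Existing SSL

- **Barlow-Twins (Zbontar et al., 2021).** For $\ell=L_\lambda/2$,
$$\Gamma=D-\lambda C,\qquad D=\operatorname{diag}\big(1+(\lambda-1)C_{ii}\big).\tag{5}$$
This matrix can be indefinite. Nevertheless, rotations within a group force (A) at every second-order stationary point (Corollary 2).

- **Batch-normalized variants.** With singleton groups, $\partial\ell/\partial C_{ii}<0$ implies (A). Under (R), one may therefore use any smooth redundancy penalty on the off-diagonal entries, including unequal weights and nonzero targets.

- **VICReg (Bardes et al., 2022).** On centered features, the population loss is $2\alpha\operatorname{tr}(G-C)+\Omega(G)$ with $\alpha>0$. Taking one group gives $\Gamma=2\alpha I$. By Theorem 1(b), every local minimizer is leading. The regularizer $\Omega$ is arbitrary, so the original square root and hinge are covered.

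### 3.2 Unbiased Barlow-Twins

The proof of Theorem 1 only needs (4) with a block-diagonal $\Lambda$. We can therefore replace division by batch statistics with a penalty:

$$\min_{\Xi}\ L_\lambda(C)+\mu\sum_i(G_{ii}-1)^2,\qquad\mu>0.\tag{6}$$

Given i.i.d. pairs $(x_b,x_b')_{b\le B}$, put $E^b=I-\xi(x_b)\xi(x_b')^\top$ and $g_i^b=\xi_i(x_b)^2-1$. By independence,
$$\frac1{B(B-1)}\sum_{b\ne b'}\Big(\sum_iE^b_{ii}E^{b'}_{ii}+\lambda\sum_{i\ne j}E^b_{ij}E^{b'}_{ij}+\mu\sum_ig_i^bg_i^{b'}\Big)$$
has expectation (6) for every $B\ge2$. This use of distinct samples follows Dai et al. for VICReg and Chapman et al. (2024) for the Eckart–Young loss.

Under (R), every second-order stationary point of (6) is leading, for every distribution and every $\mu>0$ (Corollary 2). It spans a full top-$d$ eigenspace whenever $\gamma_d>(1+\sqrt\lambda)^{-2}$ (Theorem 5).

## 4 Discussion

### 4.1 Biased Objectives and Batch Size

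In practice, Barlow-Twins evaluates $L_\lambda(\widehat C)$. Here $\widehat C_{ij}$ is the Pearson correlation of $\xi_i(x_b)$ and $\xi_j(x_b')$ over a batch; we omit the numerical stabilizer. Dai et al. identify an $O(1/B)$ bias in its expectation and conclude that small-batch solutions are inconsistent.

For jointly Gaussian features of unit variance, the law of $\widehat C_{ij}$ depends only on $C_{ij}$. The expected mini-batch loss is then another function of $C$, and it satisfies (A). Under (R) and $\gamma_1<1$, Theorem 6 gives:

> *For every $B\ge2$ and $\lambda\ge0$, every local minimizer of the expected mini-batch loss spans a leading eigenspace. If $B\ge3$ and $\lambda\gamma_d\ge5$, it spans a top-$d$ eigenspace.*

In this model, the bias can change the basis and the rank, but the span remains exactly spectral. The required batch size does not grow with $d$.

**Remark (Gradient Flow):** If $\mathcal H$ is finite dimensional, both (1) and the Gaussian mini-batch loss are analytic on the compact feasible set of (2). Every gradient trajectory of such a function converges (Łojasiewicz, 1984). For a $C^1$ map with everywhere invertible differential, only a null set of points converges to fixed points with an eigenvalue of modulus above one (Lee et al., 2019). Applied to the time-one map of the flow, this shows that almost every trajectory converges to a second-order stationary point.

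### 4.2 Rank and Downstream Predictors

Without whitening, $r$ can be smaller than $d$. Let $t=\gamma_{r+1}$ be the largest omitted eigenvalue. For batch-normalized Barlow-Twins under (R), Theorem 5 shows that $r<d$ forces

$$t\le\frac1{(1+\sqrt\lambda)^2},\qquad\frac rd\ge\frac{4\lambda t}{(1+(\lambda-1)t)^2}.\tag{7}$$

Both bounds are sharp among second-order stationary points, for every $\lambda>0$.

The standard spectral approximation argument (cf. Johnson et al., 2023) turns rank bounds into sufficiency. Let $\mathcal H$ be all centered functions. Suppose $x,x'$ are conditionally i.i.d. given $z$, and $y$ is independent of $x$ given $z$. With $(Af)(z)=\mathbb E[f(x)\mid z]$, we have $T=A^*A$ and $\mathbb E[y\mid x]-\mathbb Ey=A^*g$, where $\|g\|^2\le\operatorname{Var}y$. For leading $V$,
$$\min_{w,w_0}\mathbb E\big(\mathbb E[y\mid x]-w^\top\xi(x)-w_0\big)^2=\|P_{V^\perp}A^*g\|^2\le t\operatorname{Var}y.$$

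For $0<\lambda\le1$ and any groups, Theorem 5 gives $r=d$ or $r\ge4\lambda td$. Also $rt\le\operatorname{tr}T$. Under (R), the error of every second-order stationary point is thus at most
$$\max\Big\{\gamma_{d+1},\sqrt{\operatorname{tr}T/(4\lambda d)}\Big\}\operatorname{Var}y.$$

## 5 Spectral Guarantees in History

- **Global optima.** Balestriero and LeCun (2022) relate several SSL objectives to spectral embeddings. Luthra et al. (2026) identify the top eigenspace as the optimum of a whitened prediction objective. Chapman et al. (2024) prove that global optima of linear VICReg are canonical correlation subspaces, possibly of deficient rank. For Barlow-Twins, they give mathematical and empirical arguments suggesting the same conclusion. Corollary 2 and Theorem 4 prove it under our spectral assumptions, and for all second-order stationary points.

- **Landscapes and dynamics.** Ziyin et al. (2023) describe stationary points of linear SSL models. Simon et al. (2023) analyze Barlow-Twins with $\lambda=1$ and no normalization. Chapman et al. rule out spurious minima for their Eckart–Young loss, and Arbel et al. (2026) do so for PEIRA in function space. These works exploit the explicit form of their objectives.

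- **Techniques.** Extracting a matrix inequality from rank-one perturbations is familiar from low-rank semidefinite optimization (Journée et al., 2010). Our rank argument is related to the trace method for bounding rank (see Alon, 2009). The extremal examples are unit-norm tight frames (Benedetto and Fickus, 2003).

## 6 Conclusion

The spectral behavior of Barlow-Twins follows from a property shared by many objectives:

> *If the loss rewards alignment within each normalized group and the operator is rich enough, its local solutions span leading eigenspaces.*

With several groups, we do not claim that these solutions are global minimizers. Stationarity is understood in a linear feature space, so additional stationary points created by a deep parametrization are not covered. Shared encoders on asymmetric pairs and the biased loss on non-Gaussian features are also outside our results.

## References

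- N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 2009.
- M. Arbel, B. Terver, J. Ponce. PEIRA. arXiv:2605.17671, 2026.
- R. Balestriero, Y. LeCun. Contrastive and non-contrastive self-supervised learning recover global and local spectral embedding methods. *NeurIPS*, 2022.
- A. Bardes, J. Ponce, Y. LeCun. VICReg. *ICLR*, 2022.
- J. Benedetto, M. Fickus. Finite normalized tight frames. *Adv. Comput. Math.*, 2003.
- J. Chapman, L. Wells, A. Lawry Aguila. Unconstrained stochastic CCA. *ICLR*, 2024.
- B. Dai, N. Li, D. Schuurmans. Spectral ghost in representation learning. arXiv:2601.20154, 2026.
- J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
- T. Hua et al. On feature decorrelation in self-supervised learning. *ICCV*, 2021.
- L. Huang, D. Yang, B. Lang, J. Deng. Decorrelated batch normalization. *CVPR*, 2018.
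- D. Johnson, A. El Hanchi, C. Maddison. Contrastive learning can find an optimal basis for approximately view-invariant functions. *ICLR*, 2023.
- M. Journée, F. Bach, P.-A. Absil, R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.*, 2010.
- J. Lee et al. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.
- S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.
- A. Luthra, L. Bryant, T. Zhu, T. Galanti. Which tasks survive self-supervised learning? arXiv:2609.38393, 2026.
- R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- J. Simon et al. On the stepwise nature of self-supervised learning. *ICML*, 2023.
- J. Zbontar et al. Barlow Twins. *ICML*, 2021.
- L. Ziyin et al. What shapes the loss landscape of self-supervised learning? *ICLR*, 2023.

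## Appendix A Proofs

### A.1 General Objectives

**Theorem 1.** *Assume that there is one group, or that (R) holds.*

*(a) If a second-order stationary point of (2) satisfies (A), then $V$ is leading. More generally, this holds for any $\Xi$, symmetric $\Gamma$ and symmetric block-diagonal $\Lambda$ satisfying (4) and (A).*

*(b) Let $F$ take values in $(-\infty,\infty]$, and let $\Xi$ be a local minimizer of $F(C,\operatorname{bd}(G))$ on $\mathcal H^d$. Suppose that $\ell=F(\cdot,\operatorname{bd}(G))$ is $C^2$ near $C$ and that $\operatorname{bd}(\Gamma)\succ0$. Then $V$ is leading. No regularity in the second argument of $F$ is needed.*

*Proof.* **Invariance with one group.** Put $N=\ker\Gamma$. By (A), $\Gamma\succeq0$ and $T$ is the identity on $\Xi N$. By (4), $T$ maps $\operatorname{range}(\Xi\Gamma)$ into $V$. These two spaces sum to $V$, so $V$ is invariant.

**Invariance under (R).** Since $\dim(V+TV)\le2d$, the span of the top $2d+1$ eigenfunctions contains a unit $u\perp V+TV$. Put $t_0=\langle u,Tu\rangle>0$. Taking diagonal blocks in (4) gives
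$$\Lambda\succeq t_0\operatorname{bd}(\Gamma)\succeq0.\tag{8}$$

In this case put $N=\ker\Lambda$. It is spanned by vectors $v$ supported in single groups. For such $v$,
$$0\le v^\top(\Lambda-t_0\Gamma)v=-t_0v^\top\Gamma v\le0.$$
Condition (A) gives $T\Xi v=\Xi v$. Positive semidefiniteness gives $(\Lambda-t_0\Gamma)v=0$, hence $\Gamma v=0$. Thus $\operatorname{range}\Gamma\subseteq N^\perp$, and $V_0=\Xi(N^\perp)$ satisfies
$$V_0=\operatorname{range}(\Xi\Lambda)=\operatorname{range}(T\Xi\Gamma)\subseteq TV_0.$$
Comparing dimensions gives $TV_0=V_0$. So $V=V_0+\Xi N$ is invariant.

**Ordering.** Let $e\in V$ be an eigenfunction with eigenvalue $\gamma$, and let $u\perp V$ be a unit vector. We must show that $\gamma\ge\langle u,Tu\rangle$. This is clear if $\gamma=1$.

Otherwise $e\perp\Xi N$, so $a=\Xi^*e$ is a nonzero vector in $N^\perp$. The adjoint of the equation in (4) gives $\Lambda a=\gamma\Gamma a$. In the first case above, $a^\top\Gamma a>0$ directly. In the second, $a^\top\Lambda a>0$ and $\gamma\ge0$ give the same inequality. By invariance $u\perp V+TV$, so
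$$0\le a^\top\big(\Lambda-\langle u,Tu\rangle\Gamma\big)a=\big(\gamma-\langle u,Tu\rangle\big)\,a^\top\Gamma a.$$
This proves (a).

**Arbitrary regularizers.** The case $\Xi=0$ is trivial. Otherwise, choose an orthonormal basis for the span of each nonzero group. This gives $\Xi=UW$, where $U$ is whitened in groups and has width at most $d$, and $W$ is block diagonal with full row rank. In particular, $\operatorname{range}U=V$.

Feasible perturbations of $U$ leave $\operatorname{bd}(G)$ unchanged. Hence $U$ locally minimizes (2) for the loss $X\mapsto\ell(W^\top XW)$. The negative gradient of this loss is $W\Gamma W^\top$, whose diagonal blocks are positive definite. Part (a) applies. ∎

### A.2 Weighted and Unbiased Barlow-Twins

**Corollary 2.** *Let $\lambda\ge0$.*

*(a) With one group, or with any groups under (R), every second-order stationary point of (2) for $L_\lambda$ is leading. With one group, it spans a top-$d$ eigenspace and is a global minimizer.*

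*(b) Under (R), every second-order stationary point of (6) is leading.*

*Proof.* **Rotations.** Write
$$L_\lambda=d-2\operatorname{tr}C+\lambda\|C\|_F^2+(1-\lambda)\sum_iC_{ii}^2.\tag{9}$$
Rotate two coordinates $i,j$ of one group through an angle $\theta$. With $p=(C_{ii}-C_{jj})/2$ and $q=C_{ij}$, the loss is a constant plus
$$2(1-\lambda)(p\cos2\theta+q\sin2\theta)^2.$$
For $\lambda\ne1$, second-order stationarity gives $pq=0$ and $(1-\lambda)(q^2-p^2)\ge0$. Therefore:

- if $\lambda>1$, then $\operatorname{bd}(C)$ is diagonal;
- if $\lambda<1$, then $C_{ii}$ is constant within each group.

**Alignment.** Take $\ell=L_\lambda/2$, and note that $\operatorname{bd}(C)\preceq I$. For $\lambda\ge1$, we have $\operatorname{bd}(\Gamma)=I-\operatorname{bd}(C)$. For $\lambda<1$, a block $C'$ with constant diagonal $c$ contributes $(1-\lambda)(1-c)I+\lambda(I-C')$. All these blocks are positive semidefinite.

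If $c=1$, then $C'=I$. In every case, a null vector $v$ of a block thus satisfies $\langle\Xi v,T\Xi v\rangle=\|\Xi v\|^2$. Since $T\preceq I$, this gives $T\Xi v=\Xi v$. So (A) holds and Theorem 1 applies.

**Global optimality with one group.** By (9), every feasible point satisfies
$$L_\lambda\ge\begin{cases}\|I-C\|_F^2,&\lambda\ge1,\\ \lambda\|I-C\|_F^2+\frac{1-\lambda}d(d-\operatorname{tr}C)^2,&\lambda<1.\end{cases}$$
By Poincaré separation and $T\preceq I$, the right side is smallest on a top-$d$ eigenspace. The rotation step gives equality at every second-order stationary point. As in Dai et al., equality is attained in any top-$d$ eigenspace, by an eigenbasis or by a basis with constant diagonal.

**Unbiased objective.** Differentiate half of (6), using $\Xi+suv^\top$ with $u\perp V+TV$ for the second derivative. This gives (4), with $\Gamma$ from (5) and $\Lambda=\mu\operatorname{diag}(G_{ii}-1)$. The diagonal of $C\Gamma=G\Lambda$ reads
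$$C_{ii}(1-C_{ii})-\lambda\sum_{j\ne i}C_{ij}^2=\mu G_{ii}(G_{ii}-1).$$
If $C_{ii}\ge1$, then $G_{ii}\ge C_{ii}\ge1$. The left side is nonpositive and the right side is nonnegative. Hence $C_{ii}=G_{ii}=1$ and $T\xi_i=\xi_i$. This proves (A), and Theorem 1(a) applies.

For later use, (8) gives $G_{ii}\ge1$, so that $\Lambda_{ii}\le G_{ii}\Lambda_{ii}=(C\Gamma)_{ii}$. ∎

### A.3 Approximate Stationary Points

**Theorem 3.** *Assume (R) and put $\tau=\gamma_{2d+1}$. At a feasible point of (2), suppose that $\operatorname{bd}(\Gamma)\succeq\alpha I$ with $\alpha>0$, and that $\Gamma$ and $\nabla^2\ell(C)$ have operator norm at most $\beta$. Let $0<\varepsilon\le\min(1,\alpha\tau)$, and suppose*
$$\|R\|_F\le\varepsilon,\qquad Q(\Delta)\ge-\varepsilon\|\Delta\|_F^2\quad\text{for all tangent }\Delta.$$
*Then there is $t>0$ such that every unit eigenfunction $e$, with eigenvalue $\gamma$, satisfies*
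$$(\gamma-t)\operatorname{dist}(e,V)^2\le K\sqrt\varepsilon,\qquad(t-\gamma)\,\|\Xi^*e\|\le K\varepsilon,$$
*where $K$ is a universal polynomial in $d,\beta,1/\alpha,1/\tau$.*

For $L_\lambda/2$ with $\gamma_1<1$, one may take $\alpha=1-\gamma_1$ at every feasible point, if $\lambda\le1$ or the groups are singletons.

*Proof.* All $O(\cdot)$ constants are polynomials of the stated kind. We use $\|\Xi\|^2\le d$ and $\|\Lambda\|\le d\beta$.

**Threshold.** Choose $u$ as in the derivation of (8). Testing $Q(uv^\top)$ gives $\Lambda-t_0\Gamma\succeq-\frac\varepsilon2I$ with $t_0\ge\tau$. Taking diagonal blocks gives $\Lambda\succeq\frac{\alpha\tau}2I$.

Let $t$ be the largest number with $\Lambda-t\Gamma\succeq0$. Then $0<t\le d\beta/\alpha$, and there is a unit $v$ with $\Lambda v=t\Gamma v$. It satisfies
$$v^\top\Gamma v\ge\frac{\alpha^2\tau}{2d\beta}.\tag{10}$$

**Case $\gamma<t$.** Since $\gamma\ge0$, we have $\Lambda-\gamma\Gamma\succeq(1-\gamma/t)\Lambda$. Also $(\Lambda-\gamma\Gamma)\Xi^*e=-R^*e$. The second inequality follows.

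**Key construction.** Put $S=\Xi\Lambda\Xi^*$. The operator $T\Xi\Gamma\Xi^*T=ST+R\Xi^*T$ is self-adjoint, so $\|ST-TS\|\le2\sqrt d\,\varepsilon$. Let $\delta=\sqrt\varepsilon$ and $J=\delta(S+\delta I)^{-1}$. The resolvent identity and the inequality $s\delta^2/(s+\delta)^2\le\delta/4$ give
$$\|JT-TJ\|\le2\sqrt d\,\delta,\qquad\|\Xi^*J\|^2\le\frac2{\alpha\tau}\|S^{1/2}J\|^2=O(\delta).$$
Put $w=Je$, so that $\|w\|\le1$. Then $e-w\in V$, and
$$\|Tw-\gamma w\|=O(\delta),\qquad\|\Xi^*w\|+\|\Xi^*Tw\|=O(\sqrt\delta).$$

**Case $\gamma>t$.** Set $Z=\operatorname{bd}(\operatorname{sym}(\Xi^*w\,v^\top))$ and $\Delta=wv^\top-\Xi Z$. This direction is tangent because $\operatorname{bd}(G)=I$. Since $\|Z\|=O(\sqrt\delta)$,
$$\dot C=O(\sqrt\delta),\qquad\Delta^*\Delta=\|w\|^2vv^\top+O(\delta),\qquad\Delta^*T\Delta=\gamma\|w\|^2vv^\top+O(\delta).$$
Substituting into (3),
$$-O(\varepsilon)\le Q(\Delta)=-2(\gamma-t)\|w\|^2\,v^\top\Gamma v+O(\delta).$$
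The first inequality follows from (10) and $\operatorname{dist}(e,V)\le\|w\|$. ∎

### A.4 Asymmetric Pairs

**Theorem 4.** *In the setting of Section 2.3, let $T$ be compact with singular values $\sigma_1\ge\sigma_2\ge\cdots$, and assume $\sigma_{4d+1}>0$. Let $\ell$ be $C^2$ on $d\times d$ matrices. At any second-order stationary point with $\operatorname{bd}(\Gamma)$ invertible, the ranges $V,V'$ of the encoders are paired top-$r$ left and right singular subspaces of $T$, for some $r$.*

*If $\sigma_1<1$, the invertibility condition is automatic for $L_\lambda$, for every $\lambda\ge0$.*

*Proof.* **Preparation.** The first-order conditions are
$$T\Xi'\Gamma^\top=\Xi\Lambda,\qquad T^*\Xi\Gamma=\Xi'\Lambda',\tag{11}$$
with symmetric block-diagonal $\Lambda,\Lambda'$. Take unit vectors $u\perp V+TV'$ and $u'\perp V'+T^*V$. The direction $(uv^\top,u'w^\top)$ is tangent and leaves $C$ unchanged to first order. The second-order condition gives
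$$v^\top\Lambda v+w^\top\Lambda'w\ge2\langle u,Tu'\rangle\,v^\top\Gamma w\qquad\text{for all }v,w.\tag{12}$$
Each complement has codimension at most $2d$, and $\operatorname{rank}T>4d$. We can therefore arrange $\langle u,Tu'\rangle>0$.

**Invariance.** By (12), $\Lambda,\Lambda'\succeq0$. Suppose $v$ is supported in one group and $\Lambda v=0$. Rescaling $v$ in (12) forces $\Gamma^\top v=0$, so $v=0$. Hence $\Lambda\succ0$, and likewise $\Lambda'\succ0$.

Now (11) gives $V\subseteq TV'$ and $V'\subseteq T^*V$. By dimension, both inclusions are equalities. So $V$ and $V'$ are spanned by singular pairs with positive singular values.

**Ordering.** For such a pair $(e,e')$ with value $\sigma$, put $a=\Xi^*e\ne0$ and $b=\Xi'^*e'$. By (11), $\Lambda a=\sigma\Gamma b$ and $\Lambda'b=\sigma\Gamma^\top a$. Thus
$$a^\top\Lambda a=b^\top\Lambda'b=\sigma a^\top\Gamma b>0.$$
Taking $(v,w)=(a,b)$ in (12) gives $\sigma\ge\langle u,Tu'\rangle$ for all unit $u\perp V$ and $u'\perp V'$.

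**Barlow-Twins.** Take $\ell=L_\lambda/2$. The diagonal blocks of $C$ have norm at most $\sigma_1$. For $\lambda\le1$, (5) gives $\operatorname{sym}\operatorname{bd}(\Gamma)\succeq(1-\sigma_1)I$.

For $\lambda>1$, take $i\ne j$ in one group and set
$$z=\tfrac12(C_{ii}+C_{jj},\ C_{ji}-C_{ij}),\qquad z'=\tfrac12(C_{ii}-C_{jj},\ C_{ij}+C_{ji}).$$
Rotating these coordinates separately in the two encoders turns $z$ and $z'$ through independent angles. By (9), $L_\lambda$ is a constant minus $4z_1+2(\lambda-1)(z_1^2+z_1'^2)$.

If $z_2\ne0$, then $z_1$ is a local coordinate on its circle. The loss has negative second derivative in this coordinate, which contradicts second-order stationarity. The same argument gives $z_2'=0$. Hence $\operatorname{bd}(C)$ is diagonal and $\operatorname{bd}(\Gamma)=I-\operatorname{bd}(C)\succ0$. ∎

### A.5 Sharp Bound on Collapse

**Theorem 5.** *Assume (R) and $\lambda>0$. Consider a second-order stationary point of (2) for $L_\lambda$, or of (6). Suppose $r<d$ and put $t=\gamma_{r+1}$.*

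*(a) The bounds (7) hold for singleton groups, for (6), and for arbitrary groups if $\lambda\ge1$.*

*(b) For arbitrary groups and $\lambda\le1$, we have $r\ge4\lambda td$.*

*(c) For singleton groups and all $\lambda>0$ and $1\le r<d$, some instance attains equality in the second bound of (7). In these instances, $t\to(1+\sqrt\lambda)^{-2}$ as $r/d\to1$.*

*Proof.* **Key inequality.** Put $C_0=\operatorname{bd}(C)$, with singleton groups for (6). By Corollary 2 and its proof,
$$tI\preceq C_0\preceq I,\qquad t\Gamma\preceq\Lambda\preceq\operatorname{bd}(C\Gamma)=C_0D-\lambda\operatorname{bd}(C^2),$$
and $C_0$ commutes with $D$. For $v\in\ker\Xi$, we have $Cv=0$. Therefore
$$\lambda\,v^\top\operatorname{bd}(C^2)v\le v^\top(C_0-tI)Dv.\tag{13}$$
We also have $\operatorname{bd}(C^2)\succeq C_0^2\succ0$.

**Threshold.** In the cases of (a), $D=I+(\lambda-1)C_0$. By (13), some eigenvalue $c\in[t,1]$ of $C_0$ satisfies $\lambda c^2\le(c-t)(1+(\lambda-1)c)$. Rearranging,
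$$\lambda t\le\frac{(c-t)(1-c)}c\le(1-\sqrt t)^2.$$
This is the first bound of (7).

**Counting dimensions.** For $c>0$, the inequality $4ab\le(a+b)^2$ gives
$$(c-t)(1+(\lambda-1)c)\le\lambda\kappa_0c^2,\qquad\kappa_0=\frac{(1+(\lambda-1)t)^2}{4\lambda t}.\tag{14}$$
Equality holds at $c=2t/(1+(1-\lambda)t)$ when this number is positive. In case (b), we use instead $(C_0-tI)D\preceq C_0-tI\preceq C_0^2/(4t)$ and set $\kappa_0=1/(4\lambda t)$. In both cases, (13) yields
$$v^\top\operatorname{bd}(C^2)v\le\kappa_0\,v^\top C_0^2v\qquad(v\in\ker\Xi).$$
In particular, $\kappa_0\ge1$.

Fix $\kappa>\kappa_0$ and put $Y=(C-\kappa C_0)^2$. Then
$$\operatorname{bd}(Y)=\operatorname{bd}(C^2)+(\kappa^2-2\kappa)C_0^2\succeq(\kappa-1)^2C_0^2\succ0.$$
For $v\in\ker\Xi$,
$$v^\top Yv=\kappa^2\,v^\top C_0^2v\ge\frac\kappa{\kappa-1}\,v^\top\operatorname{bd}(Y)v.$$
So the positive semidefinite matrix $\operatorname{bd}(Y)^{-1/2}Y\operatorname{bd}(Y)^{-1/2}$ has at least $d-r$ eigenvalues of size at least $\kappa/(\kappa-1)$. Its trace is $d$, so $r\ge d/\kappa$. Letting $\kappa\downarrow\kappa_0$ proves (a) and (b).

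**Sharpness.** As $t$ increases from $0$ to $(1+\sqrt\lambda)^{-2}$, the quantity $1/\kappa_0$ from (14) increases strictly from $0$ to $1$. Choose $t$ with $\kappa_0=d/r$. Put $\gamma=2t/(1+(1-\lambda)t)$, which lies in $(t,1)$.

Let $T$ equal $\gamma I$ on an $r$-dimensional space $V$ and $tI$ on a $(2d+1)$-dimensional complement. Linear functions of a Gaussian pair realize this operator. Let $\xi_1,\dots,\xi_d$ be a unit-norm tight frame for $V$, that is, unit vectors with $\Xi\Xi^*=(d/r)P_V$. Such frames exist for all $d\ge r$ (Benedetto and Fickus, 2003).

Write $\eta=1+(\lambda-1)\gamma$. Then $C=\gamma G$ and $\Gamma=\eta I-\lambda C$. Equality in (14) gives
$$T\Xi\Gamma=\gamma(\eta-\lambda\gamma d/r)\,\Xi=t\eta\,\Xi.$$
So the point is stationary, with $\Lambda=t\eta I$ and $\Lambda-t\Gamma=t\lambda C\succeq0$.

Among feasible representations inside $V$, the loss is $d(1-\gamma)^2+\lambda\gamma^2(\|G\|_F^2-d)$. The tight frame minimizes it, because it attains the bound $\|G\|_F^2\ge d^2/r$. Splitting a tangent vector along $V\oplus V^\perp$, we obtain
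$$Q(\Delta)=Q(\Delta_V)+2\langle\Lambda-t\Gamma,\Delta_{V^\perp}^*\Delta_{V^\perp}\rangle\ge0.\qquad∎$$

### A.6 The Biased Mini-Batch Objective

**Theorem 6.** *Let $(x,x')$ be centered, exchangeable and jointly Gaussian, and let $\mathcal H$ consist of the linear functions. Assume (R) and $\gamma_1<1$. Consider the scale-invariant objective $\mathbb E\,L_\lambda(\widehat C)$ on unit-variance features, with batches of $B$ i.i.d. pairs.*

*(a) For all $B\ge2$ and $\lambda\ge0$, every second-order stationary point is leading.*

*(b) If $B\ge3$ and $\lambda\gamma_d\ge5$, every such point spans a top-$d$ eigenspace.*

*Proof.* **Preparation.** Let $\hat\rho$ be the Pearson correlation of $B$ bivariate Gaussian samples with correlation $\rho$, and put $s=(B+1)/2$. We use the classical formulas (Muirhead, 1982, Section 5.1)
$$M_1(\rho):=\mathbb E\hat\rho=\rho\,\frac{{}_2F_1(\frac12,\frac12;s;\rho^2)}{{}_2F_1(\frac12,\frac12;s;1)},\qquad M_2(\rho):=\mathbb E\hat\rho^2=1-\frac{B-2}{B-1}(1-\rho^2)\,{}_2F_1(1,1;s;\rho^2).$$
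With $f=1-2M_1+M_2$, the objective is
$$\ell(C)=\sum_if(C_{ii})+\lambda\sum_{i\ne j}M_2(C_{ij}).$$
It is analytic near every feasible $C$, since $|C_{ij}|\le\gamma_1<1$.

**Alignment.** We show that $f'<0$. For $B=2$, this follows from $f(\rho)=2-\frac4\pi\arcsin\rho$.

For $B\ge3$, let $X,Z$ be independent standard Gaussian vectors in $\mathbb R^{B-1}$. Realize $\hat\rho$ as the cosine of the angle between $X$ and $\rho X+\sqrt{1-\rho^2}Z$. The cotangent of this angle is
$$\frac{\rho\|X\|/\sqrt{1-\rho^2}+\langle Z,X\rangle/\|X\|}{\|P_{X^\perp}Z\|}.$$
Almost surely, this has positive derivative at every $\rho\in(-1,1)$. Hence $(1-\hat\rho)^2$ has negative derivative throughout. Fatou's lemma, applied to the nonnegative difference quotients of $-(1-\hat\rho)^2$, gives $f'<0$.

Thus $\Gamma_{ii}=-f'(C_{ii})>0$, and Theorem 1 proves (a).

**Scalar estimates.** Let $B\ge3$. Expanding the series for $M_2$ gives
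$$M_2'(\rho)=\sum_{k\ge1}b_k\rho^{2k-1},\qquad b_k=(B-2)\frac{k!}{(s)_k},\qquad b_1=\frac{2(B-2)}{B+1},$$
where $(s)_k$ is the rising factorial. The $b_k$ are positive and decreasing, so
$$|M_2'(\rho)-b_1\rho|\le\rho M_2'(\rho).\tag{15}$$

We claim that
$$-f'(\rho)\le5b_1\qquad(0\le\rho<1).\tag{16}$$
For $B\ge4$, the Taylor coefficients of $M_1$ are nonnegative, and Gauss's summation formula gives $M_1'(1)=(B-2)/(B-3)$. Hence
$$-f'\le2M_1'(1)=b_1\frac{B+1}{B-3}\le5b_1.$$

For $B=3$, we have $b_k=1/(k+1)$ and
$$2M_1'(\rho)=\frac\pi2\sum_{k\ge0}\frac{2k+1}{k+1}\Big(4^{-k}\binom{2k}k\Big)^2\rho^{2k}.$$
Since $4^{-k}\binom{2k}k\le(\pi k)^{-1/2}$, the coefficient of $\rho^{2k}$ is at most $b_k+\frac1{2k(k+1)}$ for $k\ge1$. Subtracting $M_2'$ gives $-f'\le(\pi+1)/2<5b_1$.

**Full rank.** Suppose $r<d$. Put $t=\gamma_{r+1}\ge\gamma_d$, and set
$$c_i=C_{ii}\ge t,\qquad s_i=\lambda\sum_{j\ne i}C_{ij}M_2'(C_{ij})\ge0.$$
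For $i\ne j$ we have $\Gamma_{ij}=-\lambda M_2'(C_{ij})$, so $\Lambda_{ii}=c_i\Gamma_{ii}-s_i$.

Take a nonzero $v\in\ker\Xi$. Using $Cv=0$, (15) and $2|v_iv_j|\le v_i^2+v_j^2$, we get
$$v^\top\Gamma v\ge\sum_i(\Gamma_{ii}+\lambda b_1c_i-s_i)v_i^2.$$
By (a) and (4), $\Lambda\succeq t\Gamma$. Therefore
$$0\le\sum_i\big[(c_i-t)\Gamma_{ii}-\lambda b_1tc_i-(1-t)s_i\big]v_i^2.$$
For some $i$, it follows from (16) that
$$\lambda b_1tc_i\le(c_i-t)\Gamma_{ii}<5b_1c_i.$$
Thus $\lambda\gamma_d\le\lambda t<5$, which contradicts the assumption of (b). ∎
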